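\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator\scites{sumCite}
\DeclareMathOperator\ucites{unionCite}
\DeclareMathOperator\mcites{fusionCite}
\DeclareMathOperator\Bin{Bin}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\unit}{\mathbf e}
\newcommand{\cB}{\mathcal B}
\newcommand{\cA}{\mathcal A}
\newcommand{\SIVP}{\mathrm{SIVP}}
\newcommand{\SIS}{\mathrm{SIS}}

\title{Average-Case Hardness of h-Index Manipulation under fusionCite from Worst-Case Lattice Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An author can raise her h-index by splitting articles that were correctly merged. Van Bevern et al.\ showed that this is NP-hard under the citation measure $\mcites$ and asked for hardness on more realistic instances. Assuming the worst-case hardness of approximate lattice problems, we prove hardness on \emph{almost all} instances of two stylized random models, in specified parameter ranges. In both, the author's reference lists are independent and uniform, and no solution is planted.

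The first model has prescribed citation counts and an exact threshold for manipulability. In a narrow window starting at the threshold, an increase is possible with high probability, but no efficient algorithm finds any increase with non-negligible probability. This holds with two versions per merged article. With many versions, the increase that is missed can be about $\sqrt h$. In the second model we determine the least number of splits that attains the largest possible h-index. Under a condition on one remainder, such a set of splits is infeasible to find.

The main tool is a sharp bound for sparse random $0/1$ matrices. Under a subexponential lattice assumption, no efficient algorithm finds a nontrivial combination of the columns, with polynomially bounded integer coefficients, whose $\ell_1$-norm is at most $1-\varepsilon$ times that of a typical column.

\bigskip
\noindent\emph{Keywords:} citation graph, article splitting, average-case complexity, phase transition, lattice problems, random set multicover
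\end{abstract}

\section{Introduction}

Consider an author whose publication profile correctly groups the versions of each of her works into one merged article. Before an evaluation, she wants to increase her h-index\footnote{This is the largest $h$ such that $h$ articles of the profile have at least $h$ citations each~\cite{Hir05}.} by undoing some of these merges. We ask whether computational hardness can stop her when her citation graph is drawn at random.

Our starting point is the work of van Bevern, Komusiewicz, Molter, Niedermeier, Sorge, and Walsh~\cite{BKM20}, which introduced manipulation by splitting after earlier studies of merging~\cite{KA13,BKNSW16}. For the citation measures $\scites$ and $\ucites$, they solve the atomizing and extracting problems in linear time. For $\mcites$, they prove NP-hardness, already with three versions per merged article, and W[1]-hardness when the number of splits is bounded. They suggest that $\mcites$ could therefore hamper manipulation, and they ask for reductions that produce more realistic instances.

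The same concern has shaped the study of voting. Worst-case hardness was proposed as a barrier to manipulation~\cite{BTT89}, but manipulations then turned out to be frequently easy to find~\cite{CS06,FKN08,MR15}. Hard instances of search problems are often observed at a phase transition~\cite{CKT91}. For the veto rule, however, Walsh~\cite{Wal09} gave evidence that they are rare even there. We show that splitting under $\mcites$ can behave differently. The hardness results for h-index manipulation that we know of~\cite{KA13,BKNSW16,EP16,BKM20} all concern the worst case.

\paragraph{Models for random profiles.}
Let $\cB(m,n,r)$ be the distribution of $m\times n$ matrices whose columns are independent, uniformly random $0/1$ vectors with exactly $r$ ones. We read $B\sim\cB(m,n,r)$ as a table of self-citations. The rows are $m$ unmerged \emph{early articles}. The columns are $n$ later \emph{works}, each a merged article consisting of several \emph{versions}. Every version of work~$i$ cites the early articles~$v$ with $B_{v,i}=1$. Under $\mcites$, these citations count once for each part into which the work is split. All other citations are \emph{external}: each comes from its own article outside the profile. The citation graph is thus acyclic.

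\begin{description}
\item[Borderline model.] Let $0\le\Delta\le m$. Early article~$v$ has \emph{demand} $\alpha_v=r-1$ if $v\le\Delta$, and $\alpha_v=r$ otherwise. Each work has two versions with $n$ external citations each. External citations bring the count of early article~$v$ up to $n+1-\alpha_v$.\footnote{For our parameters, the self-citations alone exceed the prescribed count only with probability $2^{-\Omega(n)}$. In that event we add nothing. It affects none of our statements, and we ignore it from now on.} The h-index is~$n$. Splitting a work removes it from the articles that can support a larger h-index, but gives one more citation to each of $r$ early articles.

More generally, for $1\le L\le n$, the profile consists of $L$ \emph{topics} of this kind with independent matrices. Each work now has $L+1$ versions with $n$ external citations each, and the count of early article~$v$ is brought up to $L(n+1-\alpha_v)$. The h-index is $h=Ln$.

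\item[Plain model.] Each work has two versions and is not cited. The early articles have only their random self-citations. There are $H-m$ further unmerged articles, with $H$ external citations each. The author wants to reach h-index~$H$ with few splits.
\end{description}

\paragraph{Our results.}
We use two worst-case assumptions on the shortest independent vectors problem, stated in Section~\ref{sec:prelim}. Assumption~(P) is polynomial hardness, and the stronger assumption~(E) is subexponential hardness. Table~\ref{tab:results} summarizes the results and their parameter ranges.

In the borderline model, the profile becomes manipulable exactly at $\Delta=r$. For $L=1$, a single additional citation thus moves the probability of manipulability from $o(1)$ to $1-o(1)$. Under~(E), no efficient algorithm finds \emph{any} increase as long as $\Delta\le(2-\varepsilon)r$. Under~(P), the same holds in a smaller window. For $L=n$, the increase that exists but cannot be found is at least $(1-o(1))\sqrt h$.

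In the plain model, the citation counts of the early articles are not prescribed. We show that the obvious counting bound on the number of splits is attained with high probability. Under~(E), attaining it is infeasible unless $mH \bmod r$ lies in an $\varepsilon$-fraction of the residues. Under~(P), it is infeasible, for example, whenever $r$ divides~$m$.

\begin{table}[t]
\caption{Results for $\mcites$, for fixed $\varepsilon,\delta>0$ and $n\le m^{O(1)}$.\newline
$\dagger$: for $m^{1/2+\delta}\le r\le m^{1-\delta}$, $n\ge m^8$, and $\Delta\ge r$.\newline
$\ddagger$: for $m^{\delta}\le r\le m^{1-\delta}$, $n\ge m^{60}$, and $1+\varepsilon\le mH/(nr)\le2-\varepsilon$.}
\label{tab:results}
\medskip
\centering\small
\begin{tabular}{lll}
\toprule
 & Borderline$^\dagger$ (Theorem~\ref{thm:border}) & Plain$^\ddagger$ (Theorem~\ref{thm:plain})\\
\midrule
Problem variants & unrestricted & conservative, cautious\\
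Exists w.h.p. & increase by $(1-o(1))L$ & index $H$ by $\lceil mH/r\rceil-n$ splits\\
Task & find any increase & find such splits\\
Slack $\omega$ & $\Delta-r$ & $r\lceil mH/r\rceil-mH$\\
\midrule
Infeasible under (P) & if $\omega\le r^{1-\delta}$ & if $\omega\le r^{1-\delta}$\\
Infeasible under (E) & if $\omega\le(1-\varepsilon)r$ & if $\omega\le(1-\varepsilon)r$\\
\bottomrule
\end{tabular}
\end{table}

In both models, a successful manipulation wastes fewer citations than one split provides. It therefore gives an integer vector~$x$ for which $Bx$ is close to a constant vector. Theorem~\ref{thm:flat} shows that, under~(E), one cannot efficiently get closer to a constant vector than $1-\varepsilon$ times the norm of a column. The constant~$1$ is optimal, as a single column shows. The theorem also gives the corresponding hardness of solving random \textsc{Set Multicover} optimally (Corollary~\ref{cor:cover}).

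\paragraph{Related reductions.}
We rely on the worst-case to average-case reduction for the short integer solution problem (SIS)~\cite{Ajt96,MR07}. The closest result to Theorem~\ref{thm:flat} that we know is by Vafa and Vaikuntanathan~\cite{VV25}. They derive the hardness of the symmetric binary perceptron from lattice problems. Their matrices have continuous entries, and their reduction needs a combination that is much shorter than a single column.

Encoding group elements in random $0/1$ columns by means of powers of two is a standard gadget~\cite{MP12,BLMR13}. Bangachev, Bresler, Tiegel, and Vaikuntanathan~\cite{BBTV24} develop gadgets for sparse equations. Applying a solver along a tree comes from the algorithms of Blum, Kalai, and Wasserman~\cite{BKW03} and Wagner~\cite{Wag02}. Brakerski, Stephens-Davidowitz, and Vaikuntanathan~\cite{BSV21} used such a tree to reduce SIS to $k$-SUM. The step that we add turns the solver's \emph{error vector}, which the solver may choose adversarially, into a correctly distributed input for the next level. This input occupies a constant factor fewer rows, so after logarithmically many levels the error disappears.

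Existence results similar to our Proposition~\ref{prop:exist} have been obtained by Fourier analysis in other parameter ranges~\cite{KLP17,HR19,BDM23}. We use the second moment method with switchings in the manner of McKay~\cite{McK81}.

\section{Preliminaries}\label{sec:prelim}

We follow the definitions of~\cite{BKM20}. A profile consists of a directed citation graph, the set~$W$ of the author's atomic articles, and a partition~$\mathcal P$ of~$W$. For a partition~$\mathcal R$ of~$W$ and a part $R\in\mathcal R$, the number $\mcites(R)$ is the sum of two terms: the number of articles outside~$W$ that cite a member of~$R$, and the number of other parts of~$\mathcal R$ containing an article that cites a member of~$R$. All h-indices refer to this measure.

\textsc{Dividing} allows any refinement of~$\mathcal P$. \textsc{Extracting} allows the refinements that leave at most one non-singleton inside each part of~$\mathcal P$. \textsc{Atomizing} allows each part to be kept or to be replaced by its singletons. The \emph{conservative} variants bound the number of changed parts, and the \emph{cautious} variants bound $|\mathcal R|-|\mathcal P|$. If all parts have size at most two, then the three operations coincide, and so do the two kinds of bounds.

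The letters $m$ and $n$ always denote numbers of rows and columns. Parameters are functions of~$m$, which tends to infinity along an arbitrary infinite set, and we tacitly take $m$ to be large. The numbers $\varepsilon,\delta\in(0,1/4)$ are constants. An event holds \emph{with high probability} (w.h.p.) if it has probability $1-o(1)$. A search task on random inputs is \emph{infeasible} if, for every constant~$C$, every family of randomized circuits of size $m^{O(1)}$ solves it with probability less than $m^{-C}$ for all large~$m$. We write $\one$ for the all-ones vector, $\unit_i$ for a unit vector, and $(a)_j=a(a-1)\cdots(a-j+1)$. The symbol $\log$ denotes the binary logarithm.

\paragraph{Lattice assumptions.}
In $\SIVP_\gamma$, one is given a basis of a $d$-dimensional lattice. The task is to find $d$ linearly independent lattice vectors whose largest Euclidean length is at most $\gamma$ times the optimum. Our assumptions are the following.
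\begin{description}
\item[(P)] For no constant~$c$ do randomized circuits of polynomial size solve $\SIVP_{d^c}$ in the worst case for infinitely many~$d$.
\item[(E)] For $\gamma=2^{(\log d)^5}$, randomized circuits of size $2^{d^{2/3}}$ times a polynomial in the input length do not solve $\SIVP_\gamma$ in the worst case for infinitely many~$d$.
\end{description}
The best known algorithms for the factor in~(E) take time $2^{d/\mathrm{polylog}\,d}$; see the discussion in~\cite{VV25}.

In $\SIS_{d,q}$, one is given a uniformly random matrix $U\in\Z_q^{d\times d^3}$. The task is to find a nonzero integer vector~$z$ with $Uz=0$ and $\|z\|_2\le\sqrt q$. We use the following special case of the theorem of Ajtai and of Micciancio and Regev.

\begin{proposition}[{\cite{Ajt96,MR07}, see \cite[Theorem~4.1.2]{Pei16}}]\label{prop:ajtai}
There is a constant~$c$ such that, for $d^c\le q\le2^d$, an algorithm that solves $\SIS_{d,q}$ with probability $d^{-O(1)}$ yields, with polynomial overhead, a randomized algorithm for $\SIVP_{d^c\sqrt q}$ on all $d$-dimensional lattices.
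\end{proposition}

Our reduction consumes many independent uniform elements $u_1,u_2,\ldots$ of~$\Z_q^d$, which we call \emph{draws}. A \emph{relation} is a nonzero integer vector~$\xi$ with $\sum_j\xi_ju_j=0$. A standard rerandomization turns relations into solutions of SIS.

\begin{lemma}\label{lem:draws}
Let $q\le2^d$. Suppose that an algorithm uses at most $2^d$ draws and, with probability~$\kappa$, finds a relation with $\|\xi\|_1\le\sqrt{q/d^3}$. Then $\SIS_{d,q}$ can be solved with polynomial overhead and with probability at least $\kappa/2-2^{-d}$.
\end{lemma}

\begin{proof}
Supply the draws $u_j=U\sigma_j$, where the $\sigma_j\in\{0,1\}^{d^3}$ are independent and uniform, and output $z=\sum_j\xi_j\sigma_j$. If $\xi$ is a relation of the stated norm, then $Uz=0$ and $\|z\|_2\le\sqrt q$.

Multiplication by the last $d^3-1$ columns of~$U$ is a universal hash function on $0/1$ vectors. By the leftover hash lemma, the joint distribution of the draws and of the first bits $\sigma_{j,1}$ has total variation distance at most $2^d(q^d/2^{d^3-1})^{1/2}\le2^{-d}$ from the uniform distribution. Under the uniform distribution, the algorithm succeeds with probability~$\kappa$, and $\xi$ is independent of these bits. Given any nonzero~$\xi$, the coordinate $z_1=\sum_j\xi_j\sigma_{j,1}$ is then nonzero with probability at least~$1/2$.
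\end{proof}

\section{Hardness of flat combinations}\label{sec:flat}

In this section, $p$ is a rational number with $O(\log m)$ bits and $\rho=pm$. A \emph{Bernoulli matrix} has independent entries that equal~$1$ with probability~$p$ and $0$ otherwise. We call $y\in\Z^m$ \emph{$\eta$-flat} if there are an integer~$\beta$ and a set~$Z$ of at most $\rho^{1-\delta}$ rows such that
\[
\sum_{v\notin Z}|y_v-\beta|\le\eta\rho.
\]

\begin{theorem}\label{thm:flat}
Let $m^{\delta-1}\le p\le m^{-\delta}$ and $n\le m^{O(1)}$, and let $B$ be an $m\times n$ Bernoulli matrix. Finding a nonzero $x\in\Z^n$ with $\|x\|_1\le m^{O(1)}$ such that $Bx$ is $\eta$-flat is infeasible
\begin{enumerate}
\item[(i)] for $\eta=0$, assuming (P), and
\item[(ii)] for $\eta=1-\varepsilon$, assuming (E).
\end{enumerate}
For $\eta=1+\varepsilon$, the vector $x=\unit_1$ is a solution w.h.p.
\end{theorem}

The last sentence follows from Chernoff's bound. To prove (i) and~(ii), suppose that, for infinitely many~$m$, a circuit~$\cA$ of size at most $m^C$ finds such an~$x$ with $\|x\|_1\le m^C$ with probability at least $m^{-C}$. We use~$\cA$ to find a short relation in $\Z_q^d$, where $q=2^Q$. Put $w=\lceil4dQ\ln(dQ)\rceil$, where
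\[
\begin{array}{llll}
\text{in case (i):}& d=\lceil m^{\delta^2/2}\rceil,& Q=\lceil C'\log m\rceil,& t=0,\\[3pt]
\text{in case (ii):}& d=\lceil2^{(\log m)^{1/3}}\rceil,& Q=\lceil(\log d)^5\rceil,& t=\lceil(2/\varepsilon)\ln w\rceil.
\end{array}
\]
Here $C'$ is a sufficiently large constant. In case~(i) we have $w=o(m^{\delta^2})$. In case~(ii) we have $\log m\le(\log d)^3$ and $w^t=2^{O((\log d)^2)}=m^{o(1)}$.

\paragraph{Dictionaries and samplers.}
A \emph{dictionary} is a finite set~$T$ of \emph{types}. Each type~$\tau$ has a positive integer \emph{size}~$\ell_\tau$ and a \emph{label} $a_\tau\in\Z_q^d$. With $\ell(T)=\sum_\tau\ell_\tau$, we require
\begin{equation}\label{eq:dict}
\sum_{\tau\in T}\ell_\tau a_\tau=0\qquad\text{and}\qquad p\,\ell(T)\le w.
\end{equation}
In particular, $\ell(T)\le wm^{1-\delta}=o(m)$. Let $\Bin_T$ be the distribution of a vector $N=(N_\tau)_{\tau\in T}$ with independent binomial entries $N_\tau\sim\Bin(\ell_\tau,p)$.

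A \emph{sampler} for~$T$ takes fresh draws and either fails or outputs a pair $(N,\xi)$, where $0\le N_\tau\le\ell_\tau$ and $\xi$ is a nonzero integer vector supported on these draws, such that
\begin{equation}\label{eq:sample}
\sum_j\xi_ju_j=\sum_{\tau\in T}N_\tau a_\tau.
\end{equation}
Its \emph{norm} is the largest possible value of $\|\xi\|_1$. Its \emph{error} is the total variation distance between the distribution of~$N$ and $\Bin_T$, with failure counted as an additional outcome. If $N=0$, then $\xi$ is a relation. We therefore aim for a dictionary with $p\,\ell(T)\le1$.

Since $p\,w^t=o(1)$, we can fix a multiple~$\ell_0$ of~$w^t$ with $\ln(dQ)\le p\ell_0\le2\ln(dQ)$. The initial dictionary~$T_0$ has types $(i,j,+)$ and $(i,j,-)$ for $1\le i\le d$ and $0\le j<Q$. Their labels are $2^j\unit_i$ and $-2^j\unit_i$, and all sizes are~$\ell_0$. This satisfies~\eqref{eq:dict}.

\begin{lemma}\label{lem:initial}
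There is a sampler for~$T_0$ with running time $m^{O(1)}$, norm~$1$, and error at most $2^{-w}$.
\end{lemma}

\begin{proof}
Take one draw~$u$, and sample all $N_{i,j,-}$ from $\Bin(\ell_0,p)$. For each~$i$, go through $j=0,\ldots,Q-1$. Sample $N_{i,j,+}$ from $\Bin(\ell_0,p)$ conditioned on the unique parity for which
\[
\sum_{j'\le j}2^{j'}(N_{i,j',+}-N_{i,j',-})
\]
is congruent to the $i$th coordinate of~$u$ modulo $2^{j+1}$. Then $u=\sum_\tau N_\tau a_\tau$.

Since $N$ determines~$u$, a given vector~$N$ is produced with probability $\Bin_{T_0}(N)/f(N)$, where
\[
f(N)=\prod_{i,j}\Bigl(1+(-1)^{N_{i,j,+}}(1-2p)^{\ell_0}\Bigr)\le\bigl(1+(dQ)^{-2}\bigr)^{dQ}\le2.
\]
Accept with probability $f(N)/2$. Overall, we accept with probability~$1/2$, and an accepted vector has distribution $\Bin_{T_0}$. Make up to $w$ attempts, and let $\xi$ be the unit vector of the accepted draw.
\end{proof}

\paragraph{One call to the solver.}
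Given a sampler for~$T$, a \emph{trial} consists of the following steps.
\begin{enumerate}
\item Choose disjoint sets $R_\tau$ of rows with $|R_\tau|=\ell_\tau$ uniformly at random.
\item Call the sampler $n$ times to obtain $(N^1,\xi^1),\ldots,(N^n,\xi^n)$. Give up if a call fails.
\item Build column~$i$ of a matrix~$B$ as follows. In each~$R_\tau$, put ones in a uniformly random set of $N^i_\tau$ rows and zeros in the others. Fill all remaining rows with independent Bernoulli entries.
\item Run~$\cA$ on~$B$ to obtain~$x$. Give up unless $0<\|x\|_1\le m^C$. Let $\beta$ be the smallest among the most frequent entries of~$Bx$, and set $y=Bx-\beta\one$.
\item Set $\xi=\sum_ix_i\xi^i$, and set $N'_{\tau,c}=|\{v\in R_\tau: y_v=c\}|$ for all $\tau\in T$ and all integers $c\ne0$.
\end{enumerate}
The $\xi^i$ are nonzero and have disjoint supports, so $\xi\ne0$. Moreover, $\|\xi\|_1$ is at most $m^C$ times the norm of the sampler. By \eqref{eq:sample} and~\eqref{eq:dict},
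\begin{equation}\label{eq:trial}
\sum_j\xi_ju_j=\sum_\tau a_\tau\sum_{v\in R_\tau}(Bx)_v=\sum_\tau a_\tau\sum_{v\in R_\tau}y_v=\sum_{\tau,c}N'_{\tau,c}\,c\,a_\tau.
\end{equation}

The variables $B$, $x$, $y$, and $N'$ depend on the sampler only through the~$N^i$. We call a trial \emph{ideal} if the $N^i$ are replaced by independent samples from $\Bin_T$. In an ideal trial, $B$ is a Bernoulli matrix for every choice of the sets~$R_\tau$. Hence \emph{$(B,x)$ is independent of the sets~$R_\tau$}. Note also that, if $Bx$ is $(1-\varepsilon)$-flat, then the integer in the definition of flatness is the~$\beta$ of Step~4, because at most $\rho=o(m)$ entries differ from it.

All probabilities in our procedures are rational. They can be simulated by fair coins with a total error of $2^{-d}$, which we omit.

\begin{proof}[Proof of Theorem~\ref{thm:flat}(i)]
Perform one trial with the sampler of Lemma~\ref{lem:initial}. In an ideal trial, with probability at least $m^{-C}$, we obtain a vector~$y$ with at most $\rho^{1-\delta}$ nonzero entries. Given such a~$y$, the expected number of its nonzero entries in $\bigcup_\tau R_\tau$ is at most
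\[
\rho^{1-\delta}\,\ell(T_0)/m\le w\rho^{-\delta}\le wm^{-\delta^2}=o(1).
\]
The real trial thus yields $N'=0$ with probability at least $(1-o(1))m^{-C}-n2^{-w}$. In this case $\xi$ is a relation by~\eqref{eq:trial}, and $\|\xi\|_1\le m^C\le\sqrt{q/d^3}$ for large~$C'$. Both $m$ and $q$ are polynomial in~$d$. Lemma~\ref{lem:draws} and Proposition~\ref{prop:ajtai} now contradict~(P).
\end{proof}

\paragraph{Recycling the error.}
We turn to case~(ii), where $N'$ is usually nonzero. Equation~\eqref{eq:trial} has the form~\eqref{eq:sample} for new types $(\tau,c)$ with labels $ca_\tau$. We correct the distribution of~$N'$ so that it becomes a sample for a smaller dictionary.

We first fix the approximate histogram of~$y$. Let $K=\lceil\sqrt w\,\rceil$. For $c\ne0$, let $\nu_c$ be the number of entries of~$y$ equal to~$c$, and let $\nu=\sum_{c\ne0}\nu_c$. Suppose that $Bx$ is $(1-\varepsilon)$-flat. Then $\nu\le(1-\varepsilon/2)\rho$, and at most $\rho/K+\rho^{1-\delta}\le2\rho K/w$ entries of~$y$ exceed~$K$ in absolute value. For $1\le|c|\le K$, let $\pi_c$ be $\nu_c/\rho$ rounded down to a multiple of~$1/w$, and write $|\pi|=\sum_c\pi_c$. Then $|\pi|\le1-\varepsilon/2$ and
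\begin{equation}\label{eq:good}
\nu_c\ge\pi_c\rho\quad(1\le|c|\le K),\qquad\qquad\nu\le\bigl(|\pi|+4K/w\bigr)\rho.
\end{equation}
There are at most $(w+1)^{2K}$ possible vectors~$\pi$. We fix the one that occurs most often in successful runs of~$\cA$ and hard-wire it into our circuit. A trial is \emph{good} if it does not give up and satisfies~\eqref{eq:good} for this~$\pi$. An ideal trial is good with probability at least $m^{-C}(w+1)^{-2K}$, and this event depends only on $(B,x)$.

For a dictionary~$T$, define $T'$ to have the types $(\tau,c)$ with $\tau\in T$ and $\pi_c>0$, with sizes $\ell_{\tau,c}=\pi_c\ell_\tau$ and labels $ca_\tau$. Let $T_{j+1}=T_j'$ for $0\le j<t$. All sizes in $T_0,\ldots,T_t$ are positive multiples of the integer $\ell_0/w^t\ge m^{\delta/2}$. Furthermore,
\[
\sum_{\tau,c}\ell_{\tau,c}\,c\,a_\tau=0\qquad\text{and}\qquad\ell(T')=|\pi|\,\ell(T)
\]
for each $T=T_j$. For the first equation, observe that the types of~$T_0$ come in pairs with equal sizes and opposite labels, and that this property passes from $T$ to~$T'$. Thus every $T_j$ is a dictionary, and $p\,\ell(T_t)\le(1-\varepsilon/2)^tw\le1$.

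\begin{lemma}\label{lem:dominate}
Let $T=T_j$ with $j<t$. Condition an ideal trial for~$T$ on a good pair $(B,x)$, and let $F$ be the resulting distribution of~$N'$. Then $F(N)$ is computable from~$y$ in time $m^{O(1)}$, and
\[
\Bin_{T'}(N)\le2^{6K}F(N)
\]
for every nonnegative integer vector~$N$ that is supported on~$T'$ and has $\|N\|_1\le6w$.
\end{lemma}

\begin{proof}
Write $s=\|N\|_1$ and $\ell=\ell(T)$. Let $N_{\tau,\cdot}=\sum_cN_{\tau,c}$ and $N_{\cdot,c}=\sum_\tau N_{\tau,c}$. The sets $R_\tau$ are still uniformly distributed. We view them as the image of a random injection from $\ell$ slots, of which $\ell_\tau$ have type~$\tau$, to the $m$ rows. To obtain $N'=N$, we choose which slots receive which value of~$y$, and then assign rows with these values to them. This gives the explicit formula
\[
F(N)=\frac{\prod_\tau(\ell_\tau)_{N_{\tau,\cdot}}\;\prod_c(\nu_c)_{N_{\cdot,c}}}{\prod_{\tau,c}N_{\tau,c}!}\cdot\frac{(m-\nu)_{\ell-s}}{(m)_\ell}.
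\]
We have $\ell_\tau\ge m^{\delta/2}$ for all~$\tau$, and $\nu_c\ge\rho/w\ge m^{\delta/2}$ whenever $\pi_c>0$. Since $s\le6w=m^{o(1)}$, replacing all falling factorials in the first fraction by powers changes it by a factor of $1+o(1)$. Next, $\nu/m\le p\le m^{-\delta}$, $\ell/m\le wm^{-\delta}$, and $\ell\nu/m\le w$. Therefore
\[
\frac{(m-\nu)_{\ell-s}}{(m)_\ell}\ge m^{-s}\Bigl(1-\frac{\nu}{m-\ell}\Bigr)^{\ell}=(1-o(1))\,m^{-s}e^{-\ell\nu/m}.
\]
By~\eqref{eq:good}, we have $\ell_\tau\nu_c/m\ge p\ell_{\tau,c}$ and $\ell\nu/m\le p\,\ell(T')+4K$. Together,
\[
F(N)\ge(1-o(1))\,e^{-4K}\Lambda,\qquad\text{where}\quad\Lambda=e^{-p\,\ell(T')}\prod_{(\tau,c)\in T'}\frac{(p\ell_{\tau,c})^{N_{\tau,c}}}{N_{\tau,c}!}.
\]
On the other hand, $\Bin_{T'}(N)\le(1-p)^{-s}\Lambda=(1+o(1))\Lambda$. The claim follows from $e^4<2^6$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flat}(ii)]
We build a sampler for $T'=T_{j+1}$ from a sampler for $T=T_j$. Perform a trial. Reject it unless it is good, $N'$ is supported on~$T'$, and $\|N'\|_1\le6w$. If it passes these tests, accept it with probability $\Bin_{T'}(N')/(2^{6K}F(N'))$, which is at most~$1$ by Lemma~\ref{lem:dominate}. An accepted pair $(N',\xi)$ satisfies~\eqref{eq:sample} for~$T'$ because of~\eqref{eq:trial}.

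Given any good $(B,x)$, an ideal trial is accepted with result~$N$ with probability exactly $2^{-6K}\Bin_{T'}(N)$, for every~$N$ with $\|N\|_1\le6w$. Under $\Bin_{T'}$, the norm $\|N\|_1$ is binomial with mean at most~$w$, so it exceeds $6w$ with probability at most $2^{-6w}$. Hence the result of an accepted ideal trial has total variation distance at most $2^{-6w}$ from $\Bin_{T'}$. An ideal trial is accepted with probability at least
\[
\kappa=\tfrac12\,2^{-6K}m^{-C}(w+1)^{-2K}.
\]

The new sampler performs $\lceil w/\kappa\rceil$ independent trials and returns the first accepted result. It makes $J=n\lceil w/\kappa\rceil=2^{O(K\log w)}$ calls to the old sampler. If the old sampler has error~$\zeta$, then comparing with ideal trials shows that the new one has error at most
\[
J\zeta+2^{-6w}+e^{-w}\le J\zeta+2^{-w}.
\]

Start from Lemma~\ref{lem:initial} and apply this construction $t$ times. We have $(2J)^t=2^{\sqrt d\,(\log d)^{O(1)}}$. The resulting sampler for~$T_t$ therefore has running time $2^{\sqrt d\,(\log d)^{O(1)}}$ and error at most $(2J)^t2^{-w}=o(1)$. Its norm is at most
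\[
m^{Ct}=2^{O((\log d)^4)}\le\sqrt{q/d^3}.
\]
Since $p\,\ell(T_t)\le1$, we have $\Bin_{T_t}(0)=(1-p)^{\ell(T_t)}\ge1/4$. So one call to this sampler gives a relation with probability at least $1/4-o(1)$. By Lemma~\ref{lem:draws} and Proposition~\ref{prop:ajtai}, we can solve $\SIVP_\gamma$ for $\gamma=d^c\sqrt q\le2^{(\log d)^5}$ within the size bound of~(E), a contradiction.
\end{proof}

\paragraph{Reference lists of fixed length.}
We apply Theorem~\ref{thm:flat} in the following form.

\begin{corollary}\label{cor:fixed}
Let $m^\delta\le r\le m^{1-\delta}$ and $n\le m^{O(1)}$, and let $R$ be a fixed set of $(1-o(1))m$ rows. Assume either (P) and $\omega\le r^{1-\delta}$, or (E) and $\omega\le(1-\varepsilon)r$. For $B\sim\cB(m,n,r)$, it is infeasible to find a nonzero $x\in\Z^n$ with $\|x\|_1\le m^{O(1)}$ such that
\[
\sum_{v\in R\setminus Z}|(Bx)_v-\beta|\le\omega
\]
for some integer~$\beta$ and some set~$Z$ of at most $r^{1-\delta}$ rows.
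\end{corollary}

\begin{proof}
Let $p=r/m$, and let $B'$ be a Bernoulli matrix with row set~$R$ and $4(m+1)n$ columns. Extend it to $m$ rows by independent Bernoulli entries. A column has exactly $r$ ones with probability at least $1/(m+1)$, since $r$ is the mode of $\Bin(m,p)$. With probability at least~$1/2$, there are $n$ such columns. Conditioned on this, the first $n$ of them have distribution $\cB(m,n,r)$.

Take a solution for these columns and pad it with zeros to a vector~$x'$. We have $p|R|=(1-o(1))r$. With $\delta/2$ in place of~$\delta$, the vector $B'x'$ is thus $0$-flat in the first case and $(1-\varepsilon/2)$-flat in the second. Now apply Theorem~\ref{thm:flat}.
\end{proof}

\section{Existence of flat combinations}\label{sec:exist}

We next show that the combinations which are hard to find do exist. Throughout this section, $m^\delta\le r\le m^{1-\delta}$ and $p=r/m$.

Let $b\in\Z^m$ have coordinate sum $kr$, so that its average entry is $g=pk$. Let $P_k(b)$ be the probability that a matrix from $\cB(m,k,r)$ has row sums~$b$, and let $P_k^*=\max_bP_k(b)$. We measure the imbalance of~$b$ by
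\[
\Phi(b)=\sum_v\bigl(b_v-\lfloor g\rfloor\bigr)\bigl(b_v-\lfloor g\rfloor-1\bigr).
\]
Every term is nonnegative. We have $\Phi(b)=0$ exactly if $b$ is \emph{balanced}, that is, if its entries differ by at most one.

\begin{lemma}\label{lem:local}
Let $k\ge m/4$. If $b$ has sum $kr$ and $\Phi(b)\le8pk$, then $P_k(b)\ge e^{-16}P_k^*$. Moreover, $P_{k+1}^*\ge e^{-16}P_k^*$.
\end{lemma}

\begin{proof}
We first compare a vector~$b$ with $b'=b+\unit_u-\unit_v$, where $u\ne v$ and $b_u\ge b_v$. Put $D=b_u-b_v+1$, so that $\Phi(b')=\Phi(b)+2D$. Fix all rows of a matrix except $u$ and~$v$. Since all column sums are~$r$, this determines the number~$X$ of columns with ones in both rows $u$ and~$v$. If the fixed rows can be completed at all, then the numbers of completions with row sums $b$ and $b'$ are
\[
\binom{b_u+b_v-2X}{b_u-X}\qquad\text{and}\qquad\binom{b_u+b_v-2X}{b_u-X+1}.
\]
Hence $P_k(b')\le P_k(b)$. If $P_k(b)>0$, then
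\begin{equation}\label{eq:ratio}
\frac{P_k(b')}{P_k(b)}=\E\Bigl[\frac{b_v-X}{b_u-X+1}\Bigr]=1-D\cdot\E\Bigl[\frac1{b_u-X+1}\Bigr],
\end{equation}
where the expectation is over a uniform matrix with row sums~$b$ and column sums~$r$. Every vector arises from a balanced one by steps of the form $b\to b'$, and balanced vectors with the same sum are permutations of each other. Thus every balanced vector attains~$P_k^*$.

Now let $\Phi(b)\le8g$. Then all entries of~$b$ are $g+O(\sqrt g)$, where $g\ge r/4\to\infty$. We bound~$X$ by a switching argument, viewing columns as sets. Let $M_j$ be the number of matrices with row sums~$b$, column sums~$r$, and $X=j$. In such a matrix, choose a column~$S$ containing both $u$ and~$v$, a column~$S'$ containing neither, and a row $v'\in S'\setminus S$. Exchange $v$ and~$v'$ between the two columns, and give this switching weight $1/|S'\setminus S|$. The result has the same row and column sums, and it has $X=j-1$.

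The switchings leaving a matrix have total weight at least $j(k-b_u-b_v)\ge jk/2$. A switching preserves the intersection of the two columns. So, for a given result and a given ordered pair of columns, the possible choices of~$v'$ have total weight at most~$1$. In the result, the first column contains~$u$ and the second contains~$v$, which leaves at most $b_ub_v\le4g^2$ pairs. It follows that $M_j\le(8pg/j)M_{j-1}$. For $j\ge g/4$ this is at most $M_{j-1}/2$, and so $\Pr[X>g/2]\le2^{2-g/4}$.

The last expectation in~\eqref{eq:ratio} is therefore at most $3/g$. As $D=O(\sqrt g)$, we obtain $P_k(b')/P_k(b)\ge e^{-4D/g}$. The value of~$\Phi$ increases along a sequence of steps that starts at a balanced vector. Multiplying the bounds along such a sequence gives $P_k(b)\ge e^{-2\Phi(b)/g}P_k^*$ whenever $\Phi(b)\le8g$. This proves the first claim.

For the second claim, let $b$ be balanced with sum $(k+1)r$, and let $a=\lfloor p(k+1)\rfloor$. For any column~$z$, the entries of $b-z$ lie in $\{a-1,a,a+1\}$. If $\lfloor pk\rfloor=a$, then $\Phi(b-z)$ is twice the number of entries $a-1$, and there are at most~$r$ of these. Otherwise $\lfloor pk\rfloor=a-1$, and $\Phi(b-z)$ is twice the number of entries $a+1$. There are at most $(k+1)r-am<r$ of these. In both cases $\Phi(b-z)\le2r\le8pk$. Hence $P_{k+1}(b)=\E_z[P_k(b-z)]\ge e^{-16}P_k^*$.
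\end{proof}

\begin{proposition}\label{prop:exist}
Let $k\ge m/2$ and $n\ge k^8$, and let $b\in\Z^m$ have sum $kr$ and $\Phi(b)\le8pk$. With probability $1-O(1/k)$, some $k$ columns of $B\sim\cB(m,n,r)$ sum to~$b$.
\end{proposition}

\begin{proof}
Form $k$ disjoint groups of $k^7$ columns each. Let $Y$ be the number of ways to select one column from each group so that the sum is~$b$. Then $\E[Y]=k^{7k}P_k(b)$. Disjoint selections are independent. Two selections that share exactly $j\ge1$ columns both sum to~$b$ with probability at most $P_k(b)P^*_{k-j}$, where $P_0^*=1$. Thus
\[
\frac{\operatorname{Var}[Y]}{\E[Y]^2}\le\sum_{j=1}^k\binom kj k^{-7j}\,\frac{P^*_{k-j}}{P_k(b)}.
\]
For $j\le k/2$, the last fraction is at most $e^{16(j+1)}$ by Lemma~\ref{lem:local}. For $j>k/2$, we use $P_k^*\ge(k+1)^{-m}$ and $m\le4j$ to bound it by $e^{16}(k+1)^{4j}$. In both cases it is at most $k^{5j}$. The sum is therefore at most $(1+k^{-2})^k-1=O(1/k)$, and Chebyshev's inequality completes the proof.
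\end{proof}

Before we return to profiles, we note a consequence for \textsc{Set Multicover}.

\begin{corollary}\label{cor:cover}
Let $m^\delta\le r\le m^{1-\delta}$, let $g\ge r$ be an integer, let $k=\lceil mg/r\rceil$, and let $k^8\le n\le m^{O(1)}$. Given $n$ independent uniform $r$-subsets of an $m$-element set, the least number of them that cover every element at least $g$ times is w.h.p.\ equal to~$k$. Finding such a cover of size~$k$ is infeasible if (P) holds and $kr-mg\le r^{1-\delta}$, or if (E) holds and $kr-mg\le(1-\varepsilon)r$.
\end{corollary}

\begin{proof}
Fewer than $k$ sets have total size less than $mg$. For existence, apply Proposition~\ref{prop:exist} to a balanced vector with sum~$kr$. The incidence vector~$x$ of a cover of size~$k$ satisfies $\|Bx-g\one\|_1=kr-mg$, so Corollary~\ref{cor:fixed} applies.
\end{proof}

\section{fusionCite on random profiles}\label{sec:profiles}

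\paragraph{Manipulation without a budget.}
In the borderline model, the author gains only if she promotes more early articles than she sacrifices works. Near the threshold, this forces her to use almost every citation that the splits release.

\begin{theorem}\label{thm:border}
Consider the borderline model with $m^{1/2+\delta}\le r\le m^{1-\delta}$, $m^8\le n\le m^{O(1)}$, and $1\le L\le n$. Let $h=Ln$ be its initial h-index. The following holds for each of \textsc{Atomizing}, \textsc{Extracting}, and \textsc{Dividing} under $\mcites$.
\begin{enumerate}
\item[(i)] If $\Delta<r$, then w.h.p.\ the h-index cannot be increased.
\item[(ii)] If $\Delta\ge r$, then w.h.p.\ it can be increased by at least $\lceil(1-m^{-1/2})L\rceil$.
\item[(iii)] Finding a refinement with h-index larger than~$h$ is infeasible if (P) holds and $r\le\Delta\le r+r^{1-\delta}$, or if (E) holds and $r\le\Delta\le(2-\varepsilon)r$.
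\end{enumerate}
\end{theorem}

\begin{proof}
It suffices to prove (ii) for atomizing, and (i) and (iii) for arbitrary refinements.

\emph{(ii)} Let $b$ have entries $r-1$ in the first $r$ rows and $r$ in all others. It is balanced, its sum is $(m-1)r$, and $b_v\ge\alpha_v$ for all~$v$. By Proposition~\ref{prop:exist}, with probability $1-O(1/m)$ a given topic has $m-1$ works whose columns sum to~$b$. By Markov's inequality, w.h.p.\ the number~$L'$ of such topics is at least $(1-m^{-1/2})L$.

Atomize these $m-1$ works in each of the $L'$ topics. Every early article~$v$ of these topics gains $Lb_v$ citations and so has at least $L(n+1)=h+L$. Every intact work has $(L+1)n\ge h+L$ citations. Hence there are $h-L'(m-1)+L'm=h+L'$ parts with at least $h+L\ge h+L'$ citations.

\emph{(i)} Consider a refinement with h-index larger than~$h$. A proper subset of a work has at most $Ln=h$ citations. So in some topic the number of early articles with more than $h$ citations exceeds the number~$k$ of split works. Let $B$ be the matrix of this topic, let $x\in\{0,1\}^n$ indicate its split works, and let $M$ be a set of $k+1$ of these early articles.

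A split work adds at most $L$ citations to each article that it cites. Early article~$v$ needs more than $L(\alpha_v-1)$ additional citations to exceed~$h$. Thus $(Bx)_v\ge\alpha_v$ for all $v\in M$, and in particular $k\ge r-1$. The entries of $Bx$ sum to $kr$, and $\sum_{v\in M}\alpha_v\ge(k+1)r-\Delta$. Therefore
\begin{equation}\label{eq:waste}
\sum_{v\in M}\bigl((Bx)_v-\alpha_v\bigr)+\sum_{v\notin M}(Bx)_v\le\Delta-r.
\end{equation}
All terms on the left are nonnegative, so $\Delta\ge r$.

\emph{(iii)} We first show that $M$ must contain almost all rows. Let $\lambda=6(m/r)\ln n$. Since $r\ge m^{1/2+\delta}$, we have $\lambda\le r^{1-\delta}$. Call a set~$Y$ of rows \emph{dense} if $r\le|Y|\le m-\lambda$ and at least $|Y|/4$ columns have all their ones in~$Y$. A given column lies in a given set of at most $m-\lambda$ rows with probability at most $(1-\lambda/m)^r\le n^{-6}$. The probability that some topic has a dense set is thus at most
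\[
L\sum_{j=r}^mm^j\,n^{\lceil j/4\rceil}\,n^{-6\lceil j/4\rceil}\le Lm\,n^{-r/4},
\]
which is smaller than every inverse polynomial. Assume that there is no dense set.

Take $B$, $x$, $k$, and $M$ as in the proof of~(i). As $\Delta<2r$, inequality~\eqref{eq:waste} shows that the $k$ selected columns have fewer than $r$ ones outside~$M$. If $k<2r$, then the union of these columns has between $r$ and $k+r\le\min\{3r,4k\}$ rows. It would be dense, so $k\ge2r$. Then at least $k-r\ge|M|/4$ selected columns lie in~$M$. Since $M$ is not dense, $|M|>m-\lambda$.

Let $R$ be the set of the $m-\Delta=(1-o(1))m$ rows with demand~$r$, and let $Z$ be the complement of~$M$. We have $x\ne0$ and $|Z|\le r^{1-\delta}$, and \eqref{eq:waste} gives
\[
\sum_{v\in R\setminus Z}|(Bx)_v-r|\le\Delta-r.
\]
So $x$ solves the task of Corollary~\ref{cor:fixed} for this topic, with $\omega=\Delta-r$.

Finally, suppose that a polynomial-size circuit increases the h-index with inverse polynomial probability. Given $B\sim\cB(m,n,r)$, use it as the matrix of a uniformly random topic. Sample the other topics, build the profile, run the circuit, and output the indicator vector of the split works of the chosen topic. The profile has size $m^{O(1)}$ and is independent of the choice of the topic. We thus lose only a factor of $L\le m^{O(1)}$ in the success probability, contradicting Corollary~\ref{cor:fixed}.
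\end{proof}

\paragraph{Conservative and cautious manipulation.}
In the plain model, a split costs nothing except one unit of the budget. Here the row sums of~$B$ fluctuate freely, and an optimal set of splits has to compensate for these fluctuations almost exactly.

\begin{theorem}\label{thm:plain}
Consider the plain model with $m^\delta\le r\le m^{1-\delta}$, $m^{60}\le n\le m^{O(1)}$, and $1+\varepsilon\le mH/(nr)\le2-\varepsilon$. Let
\[
k^*=\lceil mH/r\rceil-n\qquad\text{and}\qquad\omega=r\lceil mH/r\rceil-mH.
\]
The following holds for all conservative and cautious variants under $\mcites$.
\begin{enumerate}
\item[(i)] W.h.p., the largest attainable h-index is~$H$, and the least budget that attains it is~$k^*$.
\item[(ii)] Attaining h-index~$H$ with budget~$k^*$ is infeasible if (P) holds and $\omega\le r^{1-\delta}$, or if (E) holds and $\omega\le(1-\varepsilon)r$.
\end{enumerate}
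\end{theorem}

\begin{proof}
Only $H$ articles of the profile can have any citations. If $x\in\{0,1\}^n$ indicates the split works, then the early articles have the citation counts $B(\one+x)$. So the h-index is at most~$H$, with equality exactly if $B(\one+x)\ge H\one$. Summing over the rows shows that this requires $\|x\|_1\ge k^*$. If it holds with $\|x\|_1=k^*$, then $\|B(\one+x)-H\one\|_1=\omega$. Corollary~\ref{cor:fixed}, applied to the nonzero vector $\one+x$, proves~(ii).

For~(i), it remains to show that budget~$k^*$ suffices. Let $y$ have $\omega$ entries $H+1$ and $m-\omega$ entries~$H$. We look for $x\in\{0,1\}^n$ with $Bx=y-B\one$. Any such~$x$ has exactly $k^*$ ones. Reserve $m^{35}$ columns, and let $B_1$ be the matrix of the others. We use $B_1$ to get close to the target and the reserve to hit it exactly.

Let $\mathcal S$ be the set of vectors in $m^3r\one+\{0,\ldots,m\}^m$ whose sum is divisible by~$r$. A vector $b\in\mathcal S$ has sum $kr$ with $m^4\le k\le2m^4$, and $\Phi(b)\le m(m+1)^2\le8pk$, where $p=r/m$. Split the reserve into $m^2$ blocks of $m^{33}\ge k^8$ columns. By Proposition~\ref{prop:exist}, each block independently contains columns that sum to~$b$ with probability at least~$1/2$. Since $|\mathcal S|\le(m+1)^m=o(2^{m^2})$, w.h.p.\ \emph{every} $b\in\mathcal S$ is a sum of distinct reserved columns.

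Now put $f=y-B\one-m^3r\one$ and $\theta=H/(pn)-1\in[\varepsilon,1-\varepsilon]$. By Hoeffding's inequality, w.h.p.\ all entries of $B\one$, $B_1\one$, and $B_1B_1^{\mathsf T}$ are within $n^{2/3}$ of their expectations. Then $\|f-\theta B_1\one\|_\infty=O(n^{2/3})$. For a random column~$z$, the matrix $\E[zz^{\mathsf T}]$ has diagonal entries~$p$ and equal off-diagonal entries in $[0,p^2]$. Its least eigenvalue is thus at least $p/2$. Hence the least eigenvalue of $B_1B_1^{\mathsf T}$ is at least $(n-m^{35})p/2-mn^{2/3}\ge n/m$. The vector
\[
\theta\one+B_1^{\mathsf T}(B_1B_1^{\mathsf T})^{-1}(f-\theta B_1\one)
\]
is mapped to~$f$ by~$B_1$, and its entries differ from~$\theta$ by $O(m^2n^{-1/3})=o(1)$.

The polytope of all vectors~$x'$ with entries in $[0,1]$ and $B_1x'=f$ is therefore nonempty. A vertex of it has at most $m$ fractional entries. Rounding them down gives a $0/1$ vector~$x_1$ with $f-B_1x_1\in\{0,\ldots,m\}^m$. The residual $b=y-B\one-B_1x_1$ has sum $(k^*-\|x_1\|_1)r$, so it belongs to~$\mathcal S$. Adding reserved columns that sum to~$b$ yields the desired~$x$.
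\end{proof}

\section{Conclusion}

Under worst-case lattice assumptions, the hardness of undoing merges with $\mcites$ does not depend on carefully wired citation graphs. In the ranges of Theorems~\ref{thm:border} and~\ref{thm:plain}, it holds for almost every choice of the reference lists, already with two versions per work. At the threshold of the borderline model, it keeps an efficient author from finding any improvement, although one exists.

These results are asymptotic, and the models are stylized. We have not optimized the exponents that relate $n$ to~$m$. The borderline model prescribes nearly equal citation counts for its early articles, and its hard window is narrow. Moreover, in both models the opportunity to manipulate is created by $\mcites$ itself: under $\ucites$, splitting a work does not change the citations of the early articles. Our theorems thus do not compare the two measures on real profiles.

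The main open question is what happens once the author may waste the citations of more than one split. Theorem~\ref{thm:flat} is false beyond this point, so hardness for $\Delta$ much larger than~$2r$ would have to use that a manipulation selects many columns. It is also open whether (P) suffices for Theorem~\ref{thm:flat}(ii), and whether that statement extends to constant~$p$. Finally, it would be interesting to prove average-case hardness for \textsc{Dividing} under $\ucites$.

\end{document}
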